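# Oracle Inequalities for Dynamic Quantile Forecasting without Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for recursive forecasts such as CAViaR usually require every candidate to forget its past at a common geometric rate. This paper shows that check loss minimization does not need this. The data are assumed stationary and geometrically β-mixing, with more than four moments, bounded and locally positive conditional densities, and nondegenerate predictors. Dimensions and quantile levels are fixed, and the model may be fully misspecified. The in-sample loss is minimized over all linear recursions with spectral radius at most one, with no bounds on the coefficients or the initial state. The minimizer attains the best out-of-sample risk in this class up to $O_P(T^{-1/2})$, although uniform convergence can fail. A combination of two fitted recursions attains it up to $(\log T)^C/T$. Examples show that no rule selecting a single recursion improves on $T^{-1/2}$ in general, and that allowing spectral radius $1+(\log T)^C/T$ can make the minimizer's risk diverge.

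**Keywords:** CAViaR, oracle inequality, unit roots, misspecification, forecast combination.

**JEL:** C14, C22, C32, C53.

## 1 Introduction

The CAViaR forecasts of Engle and Manganelli (2004), and their multivariate version in White, Kim, and Manganelli (2015), update a quantile by the recursion $f_t=\omega+As(Y_{t-1})+Bf_{t-1}$. Llorens-Terrazas (2022), henceforth LT, shows that fitting this recursion by the check loss is justified even when the model is wrong: the fitted forecast comes within order $\sqrt{\log T/T}$ of the best out-of-sample risk in its class. His primitive assumptions include a compact parameter space, a nonsingular $A$, more moments than parameters, and a norm bound $\overline B<1$ on $B$. He singles out exponential forgetting by the forecasts as the key ingredient, as do Brownlees and Llorens-Terrazas (2021).

This restriction is awkward. Fitted recursions are often very persistent, and under misspecification there is no true parameter to guide the choice of $\overline B$. Yet the usual proof cannot do without it, because near the unit circle the in-sample loss is not uniformly close to the out-of-sample risk.

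This paper shows that the oracle inequality holds nonetheless. Assume the mixing, moment, density and nondegeneracy requirements on the data in Condition 1, and fix the dimensions and quantile levels.

1. Minimize the check loss over all recursions whose matrix $B$ has spectral radius at most one, estimating the initial state too. The excess out-of-sample risk is $O_P(T^{-1/2})$. Complex and repeated unit roots are allowed, and no parameter is bounded. With a fixed initial state and $\overline B=1$, the rate is the same up to logarithms (Theorem 1).
2. A convex combination of two fitted recursions has excess risk at most $(\log T)^C/T$, still under full misspecification (Theorem 2).
3. The first rate cannot be improved in general by selecting one recursion, and the oracle inequality can fail when the spectral radius may exceed one by $(\log T)^C/T$ (Theorem 3).

The main idea is that optimization limits memory by itself. Fix any non-explosive $B$ and minimize the expected loss over the remaining parameters. The resulting forecast puts weight at most $C/j$ on lag $j$, with $C$ independent of $B$. Uniform convergence holds for these profiled forecasts. A second argument shows that any forecast that fits the sample about as well as its profiled counterpart stays close to it out of sample.

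The paper relates to three strands of work.

**Learning theory for time series.** Uniform stability of predictors is a standard hypothesis for misspecified dynamic models (Ljung, 1978; Pötscher and Prucha, 1997). LT and Brownlees and Llorens-Terrazas (2021) are the closest precedents. Alquier, Li, and Wintenberger (2013) obtain slow and fast rates for predictors with bounded Lipschitz coefficients. McDonald, Shalizi, and Schervish (2017) handle growing memory through a truncation error. A recent preprint (arXiv:2612.50686) treats finite families of moving average forecasts. To my knowledge, no earlier oracle inequality covers the misspecified check loss minimizer over the whole non-explosive region.

**Roots on the unit circle.** For Gaussian likelihood estimation of ARMA models, asymptotic results at the invertibility boundary include Pham-Dinh (1978), Davis and Song (2011) and, under misspecification, Pötscher (1991). Simchowitz, Boczar, and Recht (2019) identify marginally stable linear systems. Hazan, Singh, and Zhang (2017) compete with symmetric systems of arbitrary memory using a different, continually updated predictor. Here the estimator is the usual one, and it is frozen during the evaluation period.

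**Methods.** The bounds on linear recursions are of Turán type (Turán, 1984). Proving them by averaging over arithmetic progressions is an idea used by Chen, Kane, Price, and Song (2016). The localization step combines a convexity argument (Pollard, 1991) with a small-ball argument (Mendelson, 2015). The combination rule adapts the star algorithm of Audibert (2007), and Theorem 3(i) follows the familiar lower bound for nonconvex classes (Lee, Bartlett, and Williamson, 1998).

**Outline of the paper.** Section 2 defines the forecasts and estimators. Section 3 states the results, and Section 4 reduces Theorem 1 to four propositions. Section 5 concludes. The appendices contain the proofs.

## 2 Methodology

**Notation.** The Euclidean or Frobenius norm is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. The maximum absolute column sum is $|||\cdot|||_1$. For a sequence $h$, let $\|h\|_{[a,b)}^2=\sum_{a\le j<b}|h_j|^2$. A *dyadic* number is one of $1,2,4,\dots$. Write $L=\log T$ and $\chi(y)=\min(y,y^2)$.

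Positive constants $C,c$ may change from line to line. They depend only on the dimensions, on $\tau$ and $\gamma$ below, and on the bounds in Condition 1. Throughout, $T$ exceeds such a constant.

### 2.1 Definition of the class

The forecaster observes $Y_0,\dots,Y_T\in\mathbb R^N$ and fixes a measurable map $s:\mathbb R^N\to\mathbb R^{d_s}$. For $d\ge N$, consider

$$z_t=\omega+As(Y_{t-1})+Bz_{t-1}\in\mathbb R^d,\qquad f_{\theta t}=\Pi z_t,\tag{1}$$

where $\Pi$ selects the first $N$ coordinates. The parameter is

$$\theta=(\omega,A,B,z_0)\in\Theta=\mathbb R^d\times\mathcal A\times\mathcal B\times\mathbb R^d.$$

The case $d=N$ is the VAR for VaR recursion. Larger $d$ accommodates further lags. Asymmetric slopes are obtained by letting $s$ list positive and negative parts.

### 2.2 Loss function

Fix $\tau\in(0,1)^N$ and let

$$l_t(f)=\frac1N\sum_{i=1}^N\rho_{\tau_i}(Y_{it}-f_i),\qquad \rho_{\tau_i}(u)=u(\tau_i-I(u<0)).$$

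This function is convex and 1-Lipschitz, and $l_t(f)\ge c|Y_t-f|$.

### 2.3 Estimation

The in-sample loss of a forecast path is

$$R_T(f)=\frac1T\sum_{t=1}^Tl_t(f_t).\tag{2}$$

All minimizers below may be any measurable choices that come within $1/T$ of the infimum. Let $\hat\theta$ minimize $R_T(f_\theta)$ over $\Theta$. Let $\hat\theta^0$ do so with $z_0$ held at a given nonrandom value.

For each $B$, let $\hat\theta(B)$ minimize over $(\omega,A,z_0)$, which is a linear quantile regression. The *combined forecast* $\tilde f$ minimizes $R_T$ among

$$(1-\lambda)f_{\hat\theta}+\lambda f_{\hat\theta(B)},\qquad\lambda\in[0,1],\ B\in\mathcal B.\tag{3}$$

## 3 Theory

### 3.1 Framework

**Conditional risk.** Let $M=\lceil\gamma T\rceil$ with $\gamma>0$, let $n=T+M$, and let $\mathcal Y_T=\sigma(Y_0,\dots,Y_T)$. As in LT, performance is measured by

$$R(f)=\mathbb E\Big[\frac1M\sum_{t=T+1}^nl_t(f_t)\,\Big|\,\mathcal Y_T\Big].\tag{4}$$

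The recursion keeps running after time $T$ with its parameters frozen.

**Condition 1.** *There is a Euclidean process $H_t$ such that $\{(H_t,Y_t)\}_{t\in\mathbb Z}$ is strictly stationary, with natural filtration $\mathcal F_t$, and the following hold.*

*(i) Its β-mixing coefficients satisfy $\beta(l)\le Ce^{-cl}$.*

*(ii) $H_t$, $Y_t$ and $s(Y_t)$ have finite moments of some order $k>4$.*

*(iii) The law of $Y_t$ given $H_t$ and $\mathcal F_{t-1}$ depends only on $H_t$. Its marginal densities $\varphi_i(y\mid h)$ are bounded, and are bounded away from zero on bounded sets of $(y,h)$.*

*(iv) The spectral density matrix of $s(Y_t)$ is uniformly positive definite.*

The condition concerns the data only. Nothing is assumed about the dependence or the moments of the forecasts.

### 3.2 Assumptions

**Data generating process.** The following assumption is sufficient for Condition 1 (Appendix B).

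**A.1.** *The data follow the hidden Markov model of LT, with independent innovation sequences, and satisfy his Assumption A.1 with some $k>4$ in place of $k>p+2$. The conditional marginal densities are bounded. Moreover $|s(y)|\le C(1+|y|)$, and no nontrivial linear combination of the coordinates of $s$ is constant almost everywhere.*

**Class of forecasts.**

**A.2.** *$\mathcal B$ is a nonempty set of real $d\times d$ matrices with spectral radius at most one. $\mathcal A$ is a linear space of $d\times d_s$ matrices, and $BA\in\mathcal A$ whenever $B\in\mathcal B$ and $A\in\mathcal A$.*

The leading case takes all non-explosive $B$ and all $A$. Diagonal specifications also qualify. So does the pooled Growth-at-Risk specification of LT, in which $A$ and $B$ are multiples of the identity.

**Theorem 1.** *Suppose Condition 1 and A.2 hold.*

*(i) There is a constant $\sigma$ such that, for all large $T$ and all $y\ge1$,*

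$$R(f_{\hat\theta})\le\inf_\Theta R(f_\theta)+\frac{\sigma y}{\sqrt T}$$

*with probability at least $1-y^{-2}-C\log^{-2}T$.*

*(ii) Suppose also that $|||B|||_1\le1$ and $\varrho B\in\mathcal B$ for all $B\in\mathcal B$ and $\varrho\in[0,1]$. Then, with constants that also depend on the fixed initial state,*

$$R(f_{\hat\theta^0})\le\inf_\Theta R(f_\theta)+\frac{(\log T)^C}{\sqrt T}$$

*with probability at least $1-C\log^{-2}T$, for all large $T$.*

Taking $y=\sqrt{\log T}$ in (i) gives the rate in $T$ and the confidence level of LT's theorem.

**Theorem 2.** *Suppose Condition 1 and A.2 hold. For all large $T$, with probability at least $1-C\log^{-2}T$,*

$$R(\tilde f)\le\inf_\Theta R(f_\theta)+\frac{(\log T)^C}{T}.$$

**Theorem 3.** *Let $N=d=1$, $s(y)=y$, $\tau=1/2$ and $\mathcal A=\mathbb R$, and let $\varepsilon_t$ be i.i.d. standard normal.*

*(i) The two processes $Y_t=\pm T^{-1/2}Y_{t-1}+\frac12Y_{t-2}+\varepsilon_t$ satisfy Condition 1 with bounds independent of large $T$. There is a two-point set $\mathcal B\subset(-1,1)$ with the following property. For large $T$ and every $\Theta$-valued estimator $\check\theta$, under one of the two processes,*

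$$\Pr\Big(R(f_{\check\theta})\ge\inf_\Theta R(f_\theta)+c/\sqrt T\Big)\ge c.$$

*(ii) Let $Y_t=\varepsilon_t$ and $\mathcal B=[-1-\epsilon_T,1+\epsilon_T]$, where $(\log T)^C/T\le\epsilon_T\le1$ for a sufficiently large $C$. Then $\Pr(R(f_{\hat\theta})>T)\to1$, while $\inf_\Theta R(f_\theta)\le1$.*

### 3.3 Additional Discussion

Theorem 1 cannot come from uniform convergence over $\Theta$. Take the data and loss of Theorem 3(ii), and set $B=1$, $A=z_0=0$ and $\omega=1/T$, so that $f_{\theta t}=t/T$. With $\phi(y)=\mathbb E|Y_t-y|/2$,

$$R_T(f_\theta)\to\int_0^1\phi(y)\,dy,\qquad R(f_\theta)\to\frac1\gamma\int_1^{1+\gamma}\phi(y)\,dy.$$

The second limit is strictly larger. By continuity, the supremum of $|R_T-R|$ also fails to vanish over $|B|<1$.

The results are narrower than LT's in some respects. The conditional densities must be bounded, and $s$ has no estimated shape parameter. The pair $(\omega,A)$ ranges over a linear space rather than an arbitrary compact set. The dependence of the constants on the dimensions is not tracked, and no uniformity is claimed as $\tau_i$ approaches 0 or 1.

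## 4 Sketch of proof of Theorem 1

Condition 1 and A.2 are assumed throughout. The four propositions are proved in Appendix A.

**Step 1: Profiling.** Let $x_t=s(Y_{t-1})-\mathbb Es(Y_0)$. A *stationary filter* is a process $f_t=\mu+\sum_{j=0}^{n-1}h_jx_{t-j}$ with nonrandom coefficients. Write

$$\|h\|=\|h\|_{[0,n)},\qquad\|f\|^2=|\mu|^2+\|h\|^2,\qquad\overline R(f)=\mathbb El_t(f_t).$$

For $B\in\mathcal B$, let $\bar f_B$ minimize $\overline R$ over $\mu\in\mathbb R^N$ and $h_j=\Pi B^jA$, $A\in\mathcal A$. Denote its coefficients by $\mu_B$ and $h^B_j$. Put $V(B)=\overline R(\bar f_B)$ and $V^*=\inf_{\mathcal B}V$.

**Proposition 1.** *The filter $\bar f_B$ exists and is unique. Uniformly in $B$ and $n$,*

$$|\mu_B|+\sum_{j<n}|h_j^B|\le C,\qquad|h_j^B|\le\frac C{j+1}\quad(j<n).$$

**Step 2: Uniform convergence along the profile.** Deleting the presample terms gives

$$f_{Bt}=\mu_B+\sum_{j<t}h_j^Bx_{t-j}.\tag{5}$$

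This path belongs to class (1): take $z_0=\Pi'\mu_B$ and $\omega=(\mathbf I-B)z_0-A\mathbb Es(Y_0)$.

**Proposition 2.** *The variables $\Delta_1=\sup_{\mathcal B}|R_T(f_B)-V(B)|$ and $\Delta_2=\sup_{\mathcal B}|R(f_B)-V(B)|$ have $L_2$ norms at most $C/\sqrt T$.*

**Step 3: Localization.** For $\theta$ with matrix $B$, write

$$g_t=f_{\theta t}-f_{Bt}=a_t+\sum_{j<t}\kappa_jx_{t-j},\qquad Q(\theta)=T[R_T(f_\theta)-R_T(f_B)].\tag{6}$$

Here $a_t$ is nonrandom, and $\kappa_j=\Pi B^jA_1$ for some $A_1\in\mathcal A$. For fixed $B$, the paths $g$ form a linear space. Set $D=3d+1$. For an integer $m_0\in[L^{16D+26},T^{2/3}]$, define

$$\|g\|_*=\max\Big\{\sqrt T\|\kappa\|,\ \max_{m_0<t\le T}\sqrt t\,|a_t|\Big\},\qquad r=L^{8D+8}\sqrt{m_0}.$$

**Proposition 3.** *With probability at least $1-CL^{-2}$, every $\theta\in\Theta$ satisfies $Q(\theta)\ge-Cm_0$, and every $\theta$ with $Q(\theta)\le m_0$ satisfies*

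$$\|g\|_*\le r,\qquad\sum_{t\le m_0}l_t(f_{\theta t})\le Cm_0.$$

**Step 4: Out-of-sample risk.**

**Proposition 4.** *With probability at least $1-CL^{-2}$:*

*(i) $R(f_\theta)\ge V(B)-CL^8/T$ for all $\theta\in\Theta$;*

*(ii) $R(f_\theta)\le R(f_B)+r^2L^5/T$ for all $\theta$ with $\|g\|_*\le r$.*

*Proof of Theorem 1(i).* On the events of Propositions 3 and 4, every $\theta$ with $Q(\theta)\le m_0$ satisfies

$$R(f_\theta)-\inf_\Theta R\le R_T(f_\theta)-V^*+\Delta_1+\Delta_2+m_0L^C/T.\tag{7}$$

Each $f_B$ belongs to the class. Hence $Q(\hat\theta)\le1$ and $R_T(f_{\hat\theta})\le V^*+\Delta_1+1/T$. Take $m_0=\lceil L^{16D+26}\rceil$ and apply Chebyshev's inequality to $2\Delta_1+\Delta_2$. □

## 5 Concluding Remarks

For linear recursive quantile forecasts and data satisfying Condition 1, the forecaster need not impose a stability margin. Excluding explosive roots suffices, and that restriction can be relaxed only slightly, if at all. The rate $T^{-1/2}$ is the cost of reporting a single recursion, since combining two reduces the excess risk to nearly $1/T$. The proofs use linearity in $(\omega,A,z_0)$ and fixed dimensions. Nonlinear recursions and growing dimensions are not addressed.

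## A Proofs

### A.1 Linear recursions

Call a vector or matrix sequence $(h_j)_{j\ge0}$ *admissible* if $\prod_{i=1}^D(S-\lambda_i)h=0$. Here $S$ is the forward shift, the polynomial is real, and all $|\lambda_i|\le1$.

By the Cayley–Hamilton theorem, any sum of three sequences of the form $\Pi B^jA$ is admissible. The sequences $a$ and $\kappa$ in (6) are admissible with a common polynomial, a multiple of $(z-1)\det(z\mathbf I-B)$.

**Lemma 1.** *Let $h$ be admissible and $\nu\ge1$ an integer. Write $\prod_i(1-\lambda_i^\nu z)=\sum_{i=0}^Dc_iz^i$.*

*(a) $\sum_ic_ih_{j-i\nu}=0$ for $j\ge D\nu$, with $c_0=1$ and $|c_i|\le2^D$.*

*(b) If $j\ge2D$, at least $cj$ indices $u\in[j/2,j)$ satisfy $|h_u|\ge c|h_j|$. For all $j$,*

$$|h_j|\le C(j+1)^{-1/2}\|h\|_{[\lfloor j/2\rfloor,\,j+1)}.$$

*(c) If all $|\lambda_i|^\nu\le\varrho$, where $\varrho\in\{1,1/e\}$, then*

$$|h_{j+l\nu}|\le C(1+l)^{D-1}\varrho^l\max_{0\le i<D}|h_{j+i\nu}|.$$

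*In particular, $\|h\|\le C(n/m)^D\|h\|_{[0,m)}$ for $D\le m\le n$.*

*(d) Admissible sequences whose first $D$ terms have norm at most one can be covered, in the supremum norm on $[0,m)$, by $(2m/\epsilon)^C$ balls of radius $\epsilon\le1$.*

*Proof.* (a) The polynomial $S-\lambda$ divides $S^\nu-\lambda^\nu$.

(b) For each $\nu\le j/(2D)$, part (a) gives $|h_j|\le C\max_{1\le i\le D}|h_{j-i\nu}|$. A given index arises from at most $D$ values of $\nu$. This proves the first claim. The second follows, and is trivial for $j<2D$.

(c) By (a), the sequence $l\mapsto h_{j+l\nu}$ evolves through a companion matrix with bounded entries and spectral radius at most $\varrho$. In Schur form, this is a diagonal matrix plus a bounded strictly triangular one. Products containing $D$ strictly triangular factors vanish, which bounds the powers. For the last claim take $\nu=\lfloor m/D\rfloor$.

(d) Use (c) with $\nu=1$ and the identity $U^j-W^j=\sum_{i<j}U^i(U-W)W^{j-1-i}$. They show that $h_j$ is Lipschitz in the polynomial's coefficients and the first $D$ terms, with constant $C(1+j)^C$. These parameters lie in a bounded set of fixed dimension. □

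### A.2 Moment inequalities

Fix $q\in(4,k)$ and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. For a random vector in $\mathbb R^J$, let $\|Z\|_p$ be the $L_p$ norm of its largest absolute coordinate. Call $Z_t$ *$m$-local* if it depends only on $(H_u,Y_u)_{t-m\le u\le t}$.

Two published results are used. The first is the coupling lemma of Berbee (1979). If $Z$ depends only on times $t$ and later, it has a copy that is independent of $\mathcal F_{t-l}$ and differs from $Z$ with probability at most $\beta(l)$. By Hölder's inequality, for fixed $p<p'$,

$$\|\mathbb E_{t-l}Z-\mathbb EZ\|_p\le Ce^{-cl}\|Z\|_{p'}.\tag{8}$$

The second is that martingale differences $Z_t$ in $\mathbb R^J$ satisfy, for $p\ge2$,

$$\Big\|\sum Z_t\Big\|_p\le C_p\Big(\log(2J)\sum\|Z_t\|_p^2\Big)^{1/2}.$$

This follows from Pinelis (1994, Theorem 4.1), applied to $\mathbb R^J$ with the $\ell^{2\vee\log J}$ norm. The next lemma uses the mixingale decomposition of McLeish (1975).

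**Lemma 2.** *Let $2\le p\le q$. Let $Z_t\in\mathbb R^J$ be $\mathcal F_t$-measurable, with $\|\mathbb E_{t-l}Z_t\|_p\le\alpha_te^{-cl/m}$ for all $l\ge0$. Then*

$$\Big\|\sum_tZ_t\Big\|_p\le C\Big(m\log(2J)\sum_t\alpha_t^2\Big)^{1/2}.$$

*If $Z_t$ is centered and $m$-local, the hypothesis holds with $\alpha_t=C\|Z_t\|_{p'}$ for any fixed $p'>p$.*

*Proof.* Write $Z_t=\sum_{i\ge0}(\mathbb E_{t-im}-\mathbb E_{t-(i+1)m})Z_t$. For fixed $i$, and $t$ in a fixed residue class modulo $m$, the terms are martingale differences of norm at most $2\alpha_te^{-ci}$. Apply the martingale inequality, sum over $i$, and use Cauchy–Schwarz over the $m$ classes. The last claim is trivial for $l\le2m$ and follows from (8) otherwise. □

Consequently, for maxima over $J$ coefficient sequences,

$$\Big\|\max_h\Big|\sum_jh_jx_{t-j}\Big|\Big\|_q\le C\Big(\log(2J)\sum_j\max_h|h_j|^2\Big)^{1/2}.\tag{9}$$

Combine the case $J=1$ with Condition 1(iv) and the Paley–Zygmund inequality. Every stationary filter then satisfies

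$$c\|f\|\le\|f_t\|_2\le\|f_t\|_q\le C\|f\|,\qquad\Pr(|f_t|\ge c\|f\|)\ge c.\tag{10}$$

For $f\in\mathbb R^N$, define $\phi_t(f)=\mathbb E[l_t(f)\mid H_t]$, $\psi_t=\nabla\phi_t$ and $e_t=l_t-\phi_t$. By Condition 1(iii), $\psi_t$ is uniformly bounded and Lipschitz. The function $e_t$ is 2-Lipschitz, and it is a martingale difference when evaluated at an $\mathcal F_{t-1}$-measurable argument. Define $b_t$ by

$$l_t(f+v)-l_t(f)=\psi_t(f)'v+b_t(f,v)+e_t(f+v)-e_t(f).\tag{11}$$

The density bounds give

$$0\le b_t(f,v)\le C|v|^2,\qquad b_t(f,v)\ge c_K\chi(|v|)\ \text{ if }|H_t|+|f|\le K.\tag{12}$$

For a filter $f$, let $f^{(m)}$ denote $f$ with the lags $j\ge m$ deleted.

**Lemma 3.** *Let $f,v$ be stationary filters with $\|f\|\le C$, and let $h$ be the lag coefficients of $f$.*

*(a) $c\chi(\|v\|)\le\overline R(f+v)-\overline R(f)-\mathbb E[\psi_t(f_t)'v_t]\le C\|v\|^2$.*

*(b) The matrices $\Gamma_j=\mathbb E[\psi_t(f_t)x_{t-j}']$ satisfy $\|\Gamma\|_{[2m,n)}\le C\|h\|_{[m,n)}+Ce^{-cm}$ for $m\ge0$.*

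*Proof.* (a) Take expectations in (11) and use (10) and (12). Choose $K$ so that $\Pr(|H_t|+|f_t|>K)$ is less than half the probability bound in (10).

(b) Let $v$ have zero intercept, norm one, and coefficients supported on $[2m,n)$. Replacing $f$ by $f^{(m)}$ changes $\mathbb E[\psi_t(f_t)'v_t]$ by at most $C\|h\|_{[m,n)}$. The variable $\psi_t(f^{(m)}_t)$ is bounded and $m$-local, while $v_t$ is centered and $\mathcal F_{t-2m}$-measurable. By (8), the remaining expectation is at most $Ce^{-cm}$. Maximize over $v$. □

The main stochastic lemma uses three definitions.

- A stationary filter is *tame* if $|\mu|\le C$ and $|h_j|\le C/(j+1)$.
- A filter $v_t=a_t+\sum_{j<m}\kappa_{tj}x_{t-j}$ of length $m$, with nonrandom coefficients, has *size* $(\sigma_t)$ if $|a_t|\le\sigma_t$ and $|\kappa_{tj}|\le\sigma_t/\sqrt{j+1}$.
- A family of filters, or pairs of filters, of length $m$ is *small* if it has at most $m^C$ members. When $m=n$, it suffices that $n^C$ members approximate the coefficients of every member within $n^{-6}$.

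In every application below, smallness follows from Lemma 1(d). The suprema are measurable because the expressions are continuous in the coefficients.

**Lemma 4.** *Let $2\le m\le n$ and let $I\subseteq[1,n]$ be an interval. Consider a small family of pairs $(f,v)$ of length $m$, where $f$ is tame and $v$ has size $\sigma_t\in[1/n,n]$ for $t\in I$. Put $\ell=\log(2m)$ and $\Sigma^2=\sum_I\sigma_t^2$. With suprema over the family:*

*(a) $\|\sup|v_t|\|_q\le C\ell\sigma_t$.*

*(b) $\|\sup|\sum_I[e_t(f_t+v_t)-e_t(f_t)]|\|_2\le C\ell^2\Sigma$.*

*(c) With $\xi_t=\psi_t(f_t)-\mathbb E\psi_t(f_t)$, one has $\|\sup|\sum_I(\xi_t'v_t-\mathbb E\xi_t'v_t)|\|_2\le C\ell^3\Sigma$.*

*(d) Suppose also that $v$ is stationary and tame, $\sigma_t\equiv\sigma$, and $|\mathbb E\psi_t(f_t)|\le C\sigma$. Then the centered version of $\sum_I[l_t(f_t+v_t)-l_t(f_t)]$ obeys the bound in (c).*

*Proof.* Passing to the approximating members changes each quantity by at most $Cn^{-2}$ in the stated norm. So assume the family is finite, with logarithmic cardinality at most $C\ell$. Part (a) is (9). Part (b) follows from (a) and the martingale inequality.

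(c) Write $\xi_t=\sum_\nu\xi_{\nu t}$ over dyadic $\nu<2m$. Here $\xi_{1t}$ is the centered version of $\psi_t(f_t^{(1)})$. For $\nu\ge2$, $\xi_{\nu t}$ is the centered version of $\psi_t(f_t^{(\nu)})-\psi_t(f_t^{(\nu/2)})$. Each $\xi_{\nu t}$ is $\nu$-local, and (9) gives

$$\|\sup|\xi_{\nu t}|\|_q\le C\sqrt{\ell/\nu}.$$

Let $Z_t$ list the values $\xi_{\nu t}'v_t-\mathbb E\xi_{\nu t}'v_t$ over the family, and let $\alpha_t=C\sqrt{\ell/\nu}\,\ell\sigma_t$. Hölder's inequality gives $\|\mathbb E_{t-l}Z_t\|_2\le\alpha_t$ for all $l$.

For $l>8\nu$, split $v_t$ into $v_t^{\rm far}$, containing the lags $j\ge l/2$, and the remainder $v_t^{\rm near}$. Both satisfy (a).

- The product $\xi_{\nu t}'v_t^{\rm near}$ is $\lceil l/2\rceil$-local. Apply (8) to it with exponents $2$ and $q/2$.
- The variable $v_t^{\rm far}$ is $\mathcal F_{t-\lceil l/2\rceil}$-measurable. Condition on this σ-field first, and apply (8) to $\xi_{\nu t}$ with exponents $4$ and $q$. This bounds both the conditional and the unconditional mean of $\xi_{\nu t}'v_t^{\rm far}$.

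Hence $\|\mathbb E_{t-l}Z_t\|_2\le C\alpha_te^{-cl}$ for $l>8\nu$. Lemma 2, with $\nu$ in place of $m$, gives $\|\sum_IZ_t\|_2\le C\ell^2\Sigma$. There are at most $C\ell$ values of $\nu$.

(d) The $e_t$ terms are covered by (b). For the rest, write

$$\phi_t(f_t+v_t)-\phi_t(f_t)=\int_0^1\psi_t(f_t+\lambda v_t)'v_t\,d\lambda.$$

Apply (c) to the pairs $(f+\lambda v,v)$ for each $\lambda$, and integrate. What remains is the inner product of $\int_0^1\mathbb E\psi_t(f_t+\lambda v_t)\,d\lambda$ with $\sum_I(v_t-\mathbb Ev_t)$. The first factor is at most $C\ell\sigma$. Since $v$ is tame, the second is at most $C\sum_{j<m}(j+1)^{-1}|\sum_Ix_{t-j}|$, whose $L_2$ norm is at most $C\ell\sqrt{|I|}$. □

### A.3 Proofs of the propositions

*Proof of Proposition 1.* By (10), $\overline R(f)\ge c\|f\|-C$. So a minimizer exists and has norm at most $C$. It is unique by Lemma 3(a). Write $h_j=h_j^B=\Pi B^jA$ and $\mathcal E(m)=\|h\|_{[m,n)}$. For dyadic $m$, put

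$$U(m)=1+\sum_{\nu\le m,\ \nu\text{ dyadic}}\sqrt\nu\,\mathcal E(\nu).$$

Then $U(1)\le C$ and $U(2m)\le3U(m)$.

**Claim.** There is a constant $\Lambda\ge D+1$ with the following property. If $m_1,m_2$ are dyadic, $\Lambda m_1\le m_2\le n/\Lambda$, and no eigenvalue of $B$ has modulus in $(e^{-1/m_1},e^{-1/m_2}]$, then $U(m_2)\le CU(m_1)$.

Let $P$ be the spectral projector of $B$ for the eigenvalues of modulus above $e^{-1/m_2}$. It is a real polynomial in $B$, so $PA\in\mathcal A$. Split $h$ into a slow part $h^s_j=\Pi B^jPA$ and a fast part $h^f=h-h^s$. Put $\delta=\|h^s\|$.

The slow part is flat:

$$\max_{j<n}|h^s_j|\le C\delta/\sqrt{m_2}.\tag{13}$$

For $j\ge m_2$, this is Lemma 1(b). For $j<m_2$, use an annihilating polynomial whose roots all have modulus above $e^{-1/m_2}$. For $\nu\le m_2$ it has $|c_D|\ge e^{-D}$, so Lemma 1(a) gives $|h_j^s|\le C\sum_{i=1}^D|h^s_{j+i\nu}|$. Square and average over $\nu$.

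For the fast part, apply Lemma 1(c) with $\nu=m_1$ and $\varrho=1/e$. It bounds the later terms by those in $[m_1,(D+1)m_1)$. Below $(D+1)m_1$, use $h^f=h-h^s$ and (13). For all $m\ge0$, this gives

$$\|h^f\|_{[m,n)}\le Ce^{-m/(2m_1)}\big(\mathcal E(m\wedge m_1)+\delta\sqrt{m_1/m_2}\big).\tag{14}$$

At $m=0$ we obtain $\delta\le C+C\delta/\sqrt\Lambda$. Thus $\delta\le C$ and $\|h^f\|\le C$ once $\Lambda$ is large.

Let $\Gamma$ be as in Lemma 3 for the filter $(\mu_B,h^f)$. Cauchy–Schwarz on dyadic blocks, Lemma 3(b) and (14) give

$$\sum_{j<n}|\Gamma_j|\le C+C\sum_{m\text{ dyadic}}\sqrt m\,\|h^f\|_{[m,n)}\le CU(m_1)+C\delta\,\frac{m_1}{\sqrt{m_2}}.$$

The filter $(\mu_B,h^f)$ is a competitor in the problem that defines $\bar f_B$. Lemma 3(a) therefore gives $0\ge\sum_{j<n}\langle\Gamma_j,h_j^s\rangle+c\delta^2$. By (13),

$$c\delta^2\le\frac{CU(m_1)\,\delta}{\sqrt{m_2}}+\frac{C\delta^2}{\Lambda}.$$

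For large $\Lambda$, it follows that $\delta\le CU(m_1)/\sqrt{m_2}$. Since $\mathcal E(m)\le\delta+\|h^f\|_{[m,n)}$, inequality (14) yields

$$U(m_2)-U(m_1)\le C\sqrt{m_2}\,\delta+C\sqrt{m_1}\,\mathcal E(m_1)\le CU(m_1).$$

This proves the claim.

Call the step from $m$ to $2m$ *blocked* if some eigenvalue has modulus in $(e^{-1/m},e^{-1/(2m)}]$. At most $d$ steps are blocked, so the other steps below $n/\Lambda$ form at most $d+1$ runs. Each run multiplies $U$ by at most a constant. For a long run this is the claim, and for a short run it follows from $U(2m)\le3U(m)$. The latter bound also covers the blocked steps and the boundedly many steps above $n/\Lambda$.

Thus $U(m)\le C$ for all dyadic $m\le n$. This gives $\sum_{j<n}|h_j|\le C$ and $\mathcal E(m)\le C/\sqrt m$. Lemma 1(b) then gives $|h_j|\le C/(j+1)$. □

Let $\Gamma^B$ be the sequence of Lemma 3 for $\bar f_B$. The first-order conditions are

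$$\mathbb E\psi_t(\bar f_{Bt})=0,\qquad\sum_{j<n}\langle\Gamma_j^B,\Pi B^jA\rangle=0\quad(A\in\mathcal A).\tag{15}$$

Proposition 1 and Lemma 3(b) give

$$\|h^B\|_{[m,n)}+\|\Gamma^B\|_{[m,n)}\le C/\sqrt m\qquad(m\ge1).\tag{16}$$

*Proof of Proposition 2.* The filter $w_{Bt}=f_{Bt}-\bar f_{Bt}$ has size $C/\sqrt t$. By (16), $|\mathbb E\psi_t(\bar f_{Bt})'w_{Bt}|\le C/t$. For any interval $I\subseteq[1,n]$, Lemma 4(c) gives

$$\Big\|\sup_B\Big|\sum_I\psi_t(\bar f_{Bt})'w_{Bt}\Big|\Big\|_2\le CL^4.\tag{17}$$

By (11) and Lemma 4(a,b), replacing $f_B$ by $\bar f_B$ changes $\sum_Il_t$ by at most $CL^4$ in the same norm.

Now let $I=[1,T]$ or $(T,n]$. For dyadic $2\le m<n$, choose an $m^{-2}$-net, in the supremum norm of the coefficients, within the set $\{\bar f_B^{(m)}\}$. It can be taken to have at most $m^C$ members. Let $\pi_m(B)$ be a net point for $\bar f_B^{(m)}$. For the first dyadic $m\ge n$, set $\pi_m(B)=\bar f_B$.

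The increment $\pi_{2m}(B)-\pi_m(B)$ is tame and has size $C/\sqrt m$. By (15) and (16), the mean of $\psi_t$ at $\pi_m(B)$ is at most $C/\sqrt m$. Lemma 4(d) therefore bounds the centered contribution of this increment by $C\log^3(4m)\sqrt{T/m}$. These bounds sum to $C\sqrt T$.

The boundedly many filters $\pi_2(B)$ contribute $C\sqrt T$ by Lemma 2. This proves the bound for $\Delta_1$. Conditional Jensen gives the bound for $\Delta_2$. □

Proposition 3 needs two more lemmas.

**Lemma 5.** *Let $I=(m_0,T]$ or $(T,n]$. The paths $g$ with $\|g\|_*\le r$ have size $Cr/\sqrt t$ on $I$. With suprema over $B$ and all such $g$,*

$$\Big\|\sup\Big|\sum_I\psi_t(\bar f_{Bt})'g_t\Big|\Big\|_2\le CrL^4,\tag{18}$$

$$\Big\|\sup\Big|\sum_I\big[l_t(f_{Bt}+g_t)-l_t(f_{Bt})-b_t(f_{Bt},g_t)\big]\Big|\Big\|_2\le CrL^4.\tag{19}$$

*Proof.* Lemma 1(b) bounds $\kappa_j$. For $T<t\le n$, Lemma 1(c) with $\nu=\lfloor T/(2D)\rfloor$ gives $|a_t|\le C\max_{T/2<u\le T}|a_u|$. This proves the size bound. The family is small by Lemma 1(d), applied to $h^B$, $\kappa$ and $(a_t)_{t>m_0}$.

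By (15) and (16),

$$|\mathbb E\psi_t(\bar f_{Bt})'g_t|=\Big|\sum_{t\le j<n}\langle\Gamma_j^B,\kappa_j\rangle\Big|\le\frac{Cr}{\sqrt{Tt}}.$$

So Lemma 4(c) gives (18). Replacing $\psi_t(\bar f_{Bt})$ by $\psi_t(f_{Bt})$ costs at most $C\sum_I|w_{Bt}||g_t|$, whose supremum has $L_2$ norm at most $CrL^3$. Finally, apply Lemma 4(b) with $v=w_B+g$ and with $v=w_B$. Equation (11) then gives (19). □

**Lemma 6.** *With probability at least $1-CL^{-2}$, the following holds for every $g$ in (6). There is $t\in(m_0,T]$ such that at least $ct$ indices $u\in[1,t]$ satisfy*

$$|g_u|\ge L^{-8D-7}\|g\|_*/\sqrt t.$$

*Proof.* Take $\nu=\lfloor T/L^8\rfloor$ and the coefficients $c_i$ of Lemma 1(a) for the common polynomial of $a$ and $\kappa$. For $T/2<t\le T$,

$$\sum_{i=0}^Dc_ig_{t-i\nu}=\sum_{j<D\nu}\tilde\kappa_jx_{t-j},\qquad\tilde\kappa_j=\sum_{i\le j/\nu}c_i\kappa_{j-i\nu}.$$

Indeed, the sequence $a$ and all lags $j\ge D\nu$ cancel. Since $\tilde\kappa_j=\kappa_j$ for $j<\nu$, Lemma 1(c) gives $\|\tilde\kappa\|\ge cL^{-8D}\|\kappa\|$.

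For $\kappa\ne0$, let $\zeta_t$ be this moving average divided by $\|\tilde\kappa\|$. These filters form a small family, because we may normalize $\|\kappa\|=1$ and the $c_i$ are bounded. The variables $\min(|\zeta_t|,1)$ are $D\nu$-local and have mean at least $c$ by (10). By Lemma 2 on a net, their centered sums over $(T/2,T]$ have a supremum of $L_2$ norm at most $C\sqrt{\nu LT}$.

So, with probability at least $1-CL^{-7}$, every $\zeta$ satisfies $|\zeta_t|\ge c$ at $cT$ or more dates. At each such date, one of the $D+1$ values $|g_{t-i\nu}|$ is at least $c\|\tilde\kappa\|$. Hence $|g_u|\ge cL^{-8D}\|\kappa\|$ for at least $cT$ indices. This proves the lemma, with $t=T$, whenever $\sqrt T\|\kappa\|\ge L^{-6}\|g\|_*$.

For the other case, let $G_u$ be the supremum of $|\sum_{j<u}\kappa_jx_{u-j}|$ over admissible $\kappa$ with $\|\kappa\|\le1$. Lemmas 1(b) and 4(a) give $\mathbb EG_u\le CL$. Apply Markov's inequality at dyadic times. With probability at least $1-CL^{-2}$, we get $\sum_{u\le t}G_u\le2tL^4$ for all $t\le T$. Then at most $2t/L$ indices $u\le t$ have $G_u>L^5$.

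If $\sqrt T\|\kappa\|<L^{-6}\|g\|_*$, some $t\in(m_0,T]$ has $|a_t|=\|g\|_*/\sqrt t$. By Lemma 1(b), at least $ct$ indices $u\le t$ have $|a_u|\ge c|a_t|$. All but $2t/L$ of them also satisfy $|g_u-a_u|\le L^5\|\kappa\|\le|a_t|/L$. □

*Proof of Proposition 3.* For dyadic $m\le n$, let

$$F_{mu}=\sup_B\Big|\sum_{m-1\le j<(2m-1)\wedge u}h_j^Bx_{u-j}\Big|,\qquad F_u=\sup_B|\mu_B|+\sum_mF_{mu}.$$

Then $F_u\ge\sup_B|f_{Bu}|$. An $m^{-2}$-net and (9) give $\|F_{mu}\|_q\le C\sqrt{\log(2m)/m}$, so $\mathbb EF_u\le C$.

Each $F_{mu}$ is $2m$-local. By Lemma 2, $\sum_{u\le t}F_u$ has standard deviation at most $CL^{3/2}\sqrt t$. The same bound holds for the sums of $|H_u|$ and $|Y_u|$. Apply Chebyshev's inequality at the times $2^im_0\wedge T$. With probability at least $1-CL^3/m_0$,

$$\sum_{u\le t}(|H_u|+|Y_u|+F_u)\le Ct\qquad(m_0\le t\le T).\tag{20}$$

With probability at least $1-CL^{-2}$, the in-sample supremum in (19) is at most $rL^5\le m_0$. Work on the intersection of these events with that of Lemma 6.

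Call $u$ *good* if $u\le m_0$ or $|H_u|+F_u\le K$. By (20), the constant $K$ can be chosen so that at least half of the indices supplied by Lemma 6 are good. For $u\le m_0$, use

$$l_u(f_{Bu}+g_u)-l_u(f_{Bu})\ge c|g_u|-C(|Y_u|+F_u).$$

For $u>m_0$, use (19) and (12). Whenever $\|g\|_*\le r$, these give

$$Q(\theta)\ge c\sum_{u\le T,\ u\text{ good}}\chi(|g_u|)-Cm_0.\tag{21}$$

If $\|g\|_*=r$, Lemma 6 shows that the sum is at least $ct\,\chi(L\sqrt{m_0/t})\ge cLm_0$. Hence $Q(\theta)>m_0$ for large $T$.

For fixed $B$, $Q$ is convex in $g$ and vanishes at $g=0$. So $Q(\theta)>m_0$ whenever $\|g\|_*\ge r$. Together with (21), this gives $Q\ge-Cm_0$ everywhere.

Finally, suppose $Q(\theta)\le m_0$. The dates $u>m_0$ contribute at least $-m_0$ to $Q(\theta)$. By (20), it follows that $\sum_{u\le m_0}l_u(f_{\theta u})\le Cm_0$. □

*Proof of Proposition 4.* (ii) By (19), (12) and Lemma 4(a), the supremum of $|\sum_{T<t\le n}[l_t(f_{Bt}+g_t)-l_t(f_{Bt})]|$ has $L_2$ norm at most $Cr^2L^4$. Take its conditional expectation and apply Chebyshev's inequality.

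(i) Let $\nu=\lceil L^2\rceil$. Let $\eta$ be the total variation distance between the law of $(Y_{T+\nu},\dots,Y_n)$ given $\mathcal Y_T$ and its unconditional law. Then $\mathbb E\eta\le\beta(\nu)$. With probability at least $1-CL^{-2}$,

$$\eta\le T^{-2},\qquad\sum_{i=1}^\nu\mathbb E[|x_{T+i}|\mid\mathcal Y_T]\le L^4.$$

Fix such a sample, a parameter $\theta$, and a date $t=T+\nu+u\le n$ with $u\ge1$. Split the lags of $f_{\theta t}$ into three groups.

- Lags $j\ge u+\nu$ are known at time $T$. Absorb them into the intercept.
- Lags $u\le j<u+\nu$ have coefficients at most $C(1/u+\|\kappa\|/\sqrt u)$. Deleting them changes the conditional expected loss by at most $L^4$ times this bound.
- The remaining forecast is the value at $t$ of a stationary filter $\bar f_B+v$. The lag coefficients of $v$ are $\kappa_j$ for $j<u$ and $-h_j^B$ for $j\ge u$.

By (15), (16) and Lemma 3(a),

$$\overline R(\bar f_B+v)\ge V(B)+c\chi(\|v\|)-C(1/u+\|\kappa\|/\sqrt u).$$

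The loss of the remaining forecast is a nonnegative function of $(Y_{T+\nu},\dots,Y_n)$. By Cauchy–Schwarz, its conditional mean is at least its unconditional mean minus $C\sqrt\eta\,(1+\|v\|)$. Therefore

$$\mathbb E[l_t(f_{\theta t})\mid\mathcal Y_T]\ge V(B)+c\chi(\|v\|)-CL^4(1/u+\|\kappa\|/\sqrt u).$$

For $u\ge M/2$, Lemma 1(c) gives $\|v\|\ge c\|\kappa\|$. Sum over $u$, and bound the first $\nu$ losses below by zero. Since $V(B)\le C$,

$$M[R(f_\theta)-V(B)]\ge cM\chi(\|\kappa\|)-CL^4\sqrt M\|\kappa\|-CL^5\ge-CL^8.\qquad\square$$

### A.4 Remaining results

Fix a nonrandom $B^*\in\mathcal B$ with $V(B^*)\le V^*+1/T$, and write $f^*=\bar f_{B^*}$.

*Proof of Theorem 1(ii).* Put $\varrho=1-T^{-1/2}$ and $B_1=\varrho B^*$. The filter with coefficients $(\mu_{B^*},\varrho^jh_j^{B^*})$ is a competitor in the problem defining $V(B_1)$. Apply the upper bound in Lemma 3(a), and (16) on dyadic blocks:

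$$V(B_1)\le V(B^*)+C\sum_{m\text{ dyadic}}\frac{\min(1,m/\sqrt T)}m\le V^*+\frac{CL}{\sqrt T}.$$

Changing the initial state of $f_{B_1}$ to the prescribed value changes the forecast at date $t$ by at most $C\varrho^t$. It therefore changes $R_T$ by at most $C/\sqrt T$. Hence

$$R_T(f_{\hat\theta^0})\le V^*+\Delta_1+CL/\sqrt T.$$

With probability at least $1-CL^{-2}$, both $\Delta_1$ and $\Delta_2$ are at most $L/\sqrt T$. Then $Q(\hat\theta^0)\le CL\sqrt T$. Apply (7) with $m_0=\lceil L^2\sqrt T\rceil$. □

*Proof of Theorem 2.* Take $m_0=\lceil L^{16D+26}\rceil$, so that $r\le L^C$. Let $\theta_1,\theta_2$ have $\|g\|_*\le r$, with matrices $B_1,B_2$. For $\lambda\in[0,1]$, put

$$f=(1-\lambda)f_{\theta_1}+\lambda f_{\theta_2},\qquad p=(1-\lambda)\bar f_{B_1}+\lambda\bar f_{B_2}.$$

**A localized bound.** For $I=(m_0,T]$ and $I=(T,n]$, there is a variable $W_I$ with $\|W_I\|_2\le L^C$ such that, for all these choices,

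$$\Big|\sum_I[l_t(f_t)-l_t(f_t^*)]-|I|\,[\overline R(p)-\overline R(f^*)]\Big|\le W_I\Big(1+\sqrt T\big(\|p-\bar f_{B_1}\|+\|p-f^*\|\big)\Big).\tag{22}$$

To see this, first compare $f$ with $p$ using (11). Let $v_i=f_{\theta_i}-\bar f_{B_i}$, which has size $Cr/\sqrt t$. By Lemma 4(a,b), the $b_t$ and $e_t$ terms contribute at most $L^C$ in $L_2$.

Since $\lambda|p_t-\bar f_{B_2t}|=(1-\lambda)|p_t-\bar f_{B_1t}|$, the linear term equals

$$(1-\lambda)\psi_t(\bar f_{B_1t})'v_{1t}+\lambda\psi_t(\bar f_{B_2t})'v_{2t}$$

up to an error of at most $C|p_t-\bar f_{B_1t}|(|v_{1t}|+|v_{2t}|)$. The displayed terms are controlled by (17) and (18). By Lemma 1(b), the filter $p-\bar f_{B_1}$ divided by its norm has size $C$. So Lemma 4(a) bounds the summed error by $\sqrt T\|p-\bar f_{B_1}\|$ times a variable of $L_2$ norm at most $L^C$.

Next compare $p$ with $f^*$. The lag coefficients of $p-f^*$ are admissible, so $\|p-f^*\|\le\delta$ implies that $p-f^*$ has size $C\delta$. Apply Lemma 4(d) for each of the $O(L)$ relevant values $\delta=2^i/\sqrt T$. This proves (22).

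**The conditional risk of $f^*$.** We show that

$$\|R(f^*)-\overline R(f^*)\|_2\le CL/T.\tag{23}$$

Let $t=T+u$ with $u\ge4$, and put $m=\lfloor u/4\rfloor$ and $v=f^*-f^{*(2m)}$. By (10) and (16),

$$\phi_t(f_t^*)=\phi_t(f_t^{*(2m)})+\psi_t(f_t^{*(m)})'v_t$$

up to an $L_2$ error $C/m$. The variable $v_t$ is $\mathcal F_{t-2m}$-measurable, with $\|v_t\|_4\le C/\sqrt m$. By (8), (15) and (16), also $\|\mathbb E_{t-2m}\psi_t(f_t^{*(m)})\|_4\le C/\sqrt m$.

By (8), $\mathbb E_T\phi_t(f_t^{*(2m)})$ is within $Ce^{-cu}$ of a constant in $L_2$. So $\mathbb E_Tl_t(f_t^*)$ is within $C/u$ of a constant, and hence of its mean. Summing over $u$ and conditioning on $\mathcal Y_T$ gives (23).

**Conclusion.** With probability at least $1-CL^{-2}$, the events of Propositions 3 and 4 occur, the in-sample $W_I$ and the conditional mean of the out-of-sample $W_I$ are at most $L^C$, and the difference in (23) is at most $L^2/T$. Work on this event.

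All $\hat\theta(B)$, and $\hat\theta$, have $Q\le1$. So (22) applies to every combination in (3). By convexity, the first $m_0$ losses of each combination sum to at most $Cm_0$.

Let $\hat p$ and $\tilde p$ be the filters $p$ attached to $f_{\hat\theta}$ and $\tilde f$. Put

$$\delta=\|\hat p-f^*\|+\|\tilde p-\hat p\|,\qquad\eta=L^C(\delta/\sqrt T+1/T).$$

In sample, and up to $1/T$, the forecast $f_{\hat\theta}$ beats $f_{\hat\theta(B^*)}$. Likewise $\tilde f$ beats the combination with $(\lambda,B)=(1/2,B^*)$, and the combination obtained by halving its own $\lambda$. By (22),

$$\overline R(\hat p)\le\overline R(f^*)+\eta,\qquad\overline R(\tilde p)\le\overline R\Big(\frac{\hat p+f^*}2\Big)+\eta,\qquad\overline R(\tilde p)\le\overline R\Big(\frac{\hat p+\tilde p}2\Big)+\eta.$$

By Lemma 3(a), the risk at the midpoint of two tame filters is below their average risk by at least $c$ times their squared distance. The three inequalities therefore give

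$$\overline R(\tilde p)\le\overline R(f^*)-c\delta^2+3\eta.$$

The out-of-sample case of (22), together with (23), now yields

$$R(\tilde f)\le V^*-c\delta^2+C\eta\le V^*+L^C/T.$$

Proposition 4(i) completes the proof. □

*Proof of Theorem 3(i).* Let $\delta$ be the first autoregressive coefficient. With $H_t=(Y_{t-1},Y_{t-2})$, Condition 1 holds uniformly for small $|\delta|$, since these Gaussian autoregressions are uniformly stable. The first two autocorrelations are $2\delta$ and $\frac12+2\delta^2$.

Let $\mathcal C(B,\delta)$ be the squared correlation between $Y_t$ and $\sum_{j\ge0}B^jY_{t-1-j}$. For fixed $|B|<1$, up to an exponentially small truncation error,

$$V(B)=\sqrt{\operatorname{Var}(Y_t)\,(1-\mathcal C(B,\delta))/(2\pi)}.$$

Near the origin, $\mathcal C$ is analytic with leading term $(2\delta+B/2)^2$. Replacing $Y_t$ by $(-1)^tY_t$ shows that $\mathcal C(-B,-\delta)=\mathcal C(B,\delta)$. So $\mathcal C(B,\delta)-\mathcal C(-B,\delta)$ is odd in each argument, and it equals $B\delta(4+o(1))$ near the origin.

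Take $\mathcal B=\{-B_0,B_0\}$ with $B_0>0$ small and fixed. For $\delta=\pm T^{-1/2}$, the element whose sign differs from that of $\delta$ has $V(B)\ge V^*+c/\sqrt T$.

The two laws of the sample have bounded Kullback–Leibler divergence. Every estimator therefore selects the wrong sign with probability at least $c$ under one of them. Outside an event of probability $CL^{-2}$, Proposition 4(i) then bounds its risk below by $V^*+c/\sqrt T$. On the other hand, (22) and (23) give $R(f_{B^*})\le V^*+L^C/T$ with probability at least $1-CL^{-2}$. □

*Proof of Theorem 3(ii).* The zero forecast has risk below one. Define the in-sample gain $G(f)=\sum_{t=1}^T(|Y_t|-|Y_t-f_t|)$.

**Some path in the class has a large gain.** Let $B=1+\epsilon_T$ and

$$f_t=(1-B^{-2})\sum_{j\ge0}B^{-j}Y_{t+j}.$$

This path satisfies $f_t=Bf_{t-1}-(B-B^{-1})Y_{t-1}$, so it is generated by (1) for some value of $z_0$.

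The process $U_t=B(Y_t-f_t)$ has transfer function $(B^{-1}-z)/(1-z/B)$, which has modulus one on the unit circle. So the $U_t$ are i.i.d. standard normal, and $\mathbb EU_tY_t=1/B$. Now

$$G(f)=\sum_{t=1}^T(|Y_t|-|U_t|)+(1-1/B)\sum_{t=1}^T|U_t|.$$

Absolute values of centered jointly normal variables are nonnegatively correlated. The first sum is therefore centered with variance at most $T\,\mathbb E(Y_t-U_t)^2\le2T\epsilon_T$. Hence $G(f_{\hat\theta})\ge T\epsilon_T/4-2$ with probability tending to one.

**Paths with moderate risk have a small gain.** It suffices to show that, with probability tending to one, every $\theta$ with $R(f_\theta)\le T$ has $G(f_\theta)\le CL^{16D+26}$. For $|B|\le1$ this is Proposition 3, because $f_B=0$.

Let $1<|B|\le2$. The risk bound gives $\mathbb E[|f_{\theta t}|\mid\mathcal Y_T]\le CT^2$ for $T<t\le n$. Taking $t=T+1$, $T+2$ and $n$ shows that

$$|f_{\theta,T+1}|+|\omega|+|A||B|^{M-2}\le CT^2.$$

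Assume $\max_{t\le T}|Y_t|\le T$, which has probability tending to one. Solving the recursion backward gives $|z_0|\le CT^4$. There are two cases.

- If $|B|^{M-2}\le T^6$, the in-sample path is $T^C$-Lipschitz in $(\omega,A,B,z_0)$.
- Otherwise $|A|\le CT^{-4}$. The path is then within $CT^{-2}$ of the backward solution with $A=0$. That solution is a deterministic $T^C$-Lipschitz function of $(\omega,B,f_{\theta,T+1})$.

So there is a fixed list of $T^C$ predictable sequences such that every relevant path is uniformly within $1/T$ of one of them.

For a small $c>0$ and every real $y$, we have $\mathbb E\exp\{c(|Y_t|-|Y_t-y|)\}\le1$. For $|y|\le4$, the difference is bounded by $|y|$ and its mean is at most a negative constant times $y^2$. For $|y|>4$, it is at most $2|Y_t|-4$, which has negative mean.

Hence $\mathbb Ee^{cG(f)}\le1$ for each predictable $f$. A union bound over the list gives $G\le CL$ with probability tending to one. □

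## B Verification of Condition 1

The model in A.1 is

$$Y_t=g_{y1}(H_t)+g_{y2}(H_t)\epsilon_{Yt},\qquad H_t=g_{h1}(H_{t-1})+g_{h2}(H_{t-1})\epsilon_{Ht}.$$

LT's assumption requires locally bounded coefficient functions, scale matrices with determinants bounded away from zero, innovation densities bounded below on compact sets, and a $k$-th moment contraction for $H_t$. His growth bounds on $g_{y1}$ and $g_{y2}$ are read as $C(1+|h|)$, which is needed for compatibility with the determinant bound at $h=0$.

*Parts (i) and (ii).* The transition density of $H_t$ is bounded below on compact sets. The chain is thus irreducible and aperiodic, and compact sets are small in the Markov chain sense. The contraction gives a geometric drift condition for $1+\|h\|_1^k$. So the chain is geometrically ergodic with $k$ stationary moments (Meyn and Tweedie, 1993, Ch. 15), and its stationary version is geometrically β-mixing (Liebscher, 2005). Adjoining the independent sequence $\epsilon_{Yt}$ preserves this. The growth bounds give the moments of $Y_t$ and $s(Y_t)$.

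*Part (iii).* On bounded sets of $h$, the matrix $g_{y2}(h)$ and its inverse are bounded. The conditional density of $Y_t$, and hence each marginal density, is therefore bounded below on bounded sets. The upper bound is assumed.

*Part (iv).* Given the path of $H$, the $Y_t$ are independent. For any finitely many vectors $c_j$,

$$\operatorname{Var}\Big(\sum_jc_j's(Y_{t-j})\Big)\ge\sum_jc_j'\Omega c_j,\qquad\Omega=\mathbb E\operatorname{Var}(s(Y_t)\mid H_t).$$

The conditional law of $Y_t$ is equivalent to Lebesgue measure, so the last requirement of A.1 makes $\Omega$ positive definite. This bounds the spectral density below. □

## References

Alquier, P., Li, X., and Wintenberger, O. (2013). Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling*, **1**, 65–93.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, **20**.

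Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: nonparametric performance bounds for prediction. arXiv:2108.05184.

Chen, X., Kane, D., Price, E., and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. *Proceedings of FOCS*.

Davis, R. A. and Song, L. (2011). Unit roots in moving averages beyond first order. *Annals of Statistics*, **39**, 3062–3091.

Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. *Journal of Business & Economic Statistics*, **22**, 367–381.

*Filter-Aware Forecast Selection for Moving Averages: Residual Overlap and Calibrated Risk Bounds*. Preprint, arXiv:2612.50686.

Hazan, E., Singh, K., and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. *Advances in Neural Information Processing Systems*, **30**.

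Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, **44**, 1974–1980.

Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. *Journal of Time Series Analysis*, **26**, 669–689.

Ljung, L. (1978). Convergence analysis of parametric identification methods. *IEEE Transactions on Automatic Control*, **23**, 770–783.

Llorens-Terrazas, J. (2022). An oracle inequality for multivariate dynamic quantile forecasting. Working paper, draft of December 3.

McDonald, D. J., Shalizi, C. R., and Schervish, M. (2017). Nonparametric risk bounds for time-series forecasting. *Journal of Machine Learning Research*, **18**.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability*, **3**, 829–839.

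Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, **62**(3).

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Pham-Dinh, T. (1978). Estimation of parameters in the ARMA model when the characteristic polynomial of the MA operator has a unit zero. *Annals of Statistics*, **6**, 1369–1389.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679–1706.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, **7**, 186–199.

Pötscher, B. M. (1991). Noninvertibility and pseudo-maximum likelihood estimation of misspecified ARMA models. *Econometric Theory*, **7**, 435–449.

Pötscher, B. M. and Prucha, I. R. (1997). *Dynamic Nonlinear Econometric Models: Asymptotic Theory*. Springer.

Simchowitz, M., Boczar, R., and Recht, B. (2019). Learning linear dynamical systems with semi-parametric least squares. arXiv:1902.00768.

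Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.

White, H., Kim, T.-H., and Manganelli, S. (2015). VAR for VaR: measuring tail dependence using multivariate regression quantiles. *Journal of Econometrics*, **187**, 169–188.
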